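\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CE}{\texttt{ALG-CE}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\wh}{\widehat}

\title{A Short Analysis of Convex Exploration\\ for Two-Stage Causal MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madhavan, Maiti, Sinha and Barman bounded the simple regret of their convex
exploration algorithm for two-stage causal MDPs. We give a short,
self-contained proof of their theorem, for the same algorithm. Its only
probabilistic ingredient is that the square root of an empirical average is
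close to the square root of its mean. The proof also strengthens the theorem.
The smallest nonzero transition probability $p_+$ disappears from the regret
bound, and the required budget scales with $1/p_+$ instead of $1/p_+^3$.
\end{abstract}

\section{Introduction}

In causal reinforcement learning, a learner fixes the value of a variable and
observes the others, so one experiment can be informative about many
interventions. Lattimore et al.~\cite{LLR} quantified this advantage for
parallel causal graphs, in which independent variables jointly influence a
reward. Most interventions can be evaluated by passive observation, and simple
regret is governed by the number $m$ of those that occur too rarely for this.

Madhavan et al.~\cite{MMSB} extended the model to two stages. A first
intervention leads to a random intermediate state, where a second one produces
the reward. The learner must now decide how often to aim for each state, while
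knowing neither the transition probabilities nor the states' parameters $m_i$.
Their algorithm, \CE, estimates both and then solves a convex program. Their
main theorem bounds its simple regret after $T$ rounds by
\begin{equation}\label{eq:old}
O\left(\sqrt{\max\Big\{\lambda,\frac{m_0}{p_+}\Big\}\frac{\log(NT)}{T}}\right)
\qquad\text{for}\qquad
T\ge T_0=\widetilde O\Big(\frac{N\max_i m_i}{p_+^3}\Big).
\end{equation}
Here $N$ is the number of interventions per state, and $\lambda$ is the squared
value of the program for the true parameters. This paper gives a simpler proof
of \eqref{eq:old}.

\subsection{Additional Related Work}

The closest work is the original proof in \cite{MMSB}. We keep its division
into a good and a bad event, and its comparison of the estimated program with
the true one (Lemma~3 there). The later version \cite{MMSB24} states the same
bound and budget for a wider class of graphs. We treat the parallel graphs of
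\cite{MMSB}. The two-pass procedure used at each state, and the way we count
its samples, come from \cite{LLR}.

We borrow two further ideas. Square-root concentration for binomial proportions
is due to Okamoto~\cite{Okamoto}, and we prove the version that we need.
Applying concentration to the optimal value of the next state, instead of to
the whole transition distribution, is a standard device in reinforcement
learning; see Azar et al.~\cite{AOM}.

Shahverdikondori et al.~\cite{SEK} study a related allocation problem for
contextual bandits, including allocations computed from estimates. Their
learner can select contexts directly, and their contexts have no causal
structure.

\subsection{Our Contributions}

The proof in \cite{MMSB} uses five events, each with its own probability lemma,
and three of these lemmas are conditional on other events. It tracks an
empirical transition matrix in each of three subroutines. Besides Hoeffding's
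inequality, it imports Devroye's $\ell_1$ bound for multinomial distributions
and a lemma of \cite{LLR} on estimating $m$.

We replace all of this by the single inequality
$|\sqrt{\wh\mu}-\sqrt\mu|\le\sqrt{L/s}$ for averages of $s$ terms, where $L$ is
a logarithmic factor, and one union bound. Three observations make this
possible.
\begin{itemize}
\item The inequality controls additive and multiplicative errors at once.
\item It also controls $m$. Up to rounding, $1/\sqrt m$ is a $1$-Lipschitz
function of the square roots of the variables' probabilities, so estimating $m$
needs no probabilistic argument of its own.
\item Transition distributions need not be estimated in $\ell_1$. It suffices
to know their entries within a factor of two, and their inner products with one
fixed vector.
\end{itemize}
The proof relies on no external result. As a by-product, it improves $m_0/p_+$
to $m_0$ and $p_+^3$ to $p_+$ in \eqref{eq:old}.

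\section{Notation and Preliminaries}

The MDP has a start state $0$ and intermediate states $[k]=\{1,\dots,k\}$. Each
state $i$ carries independent Bernoulli variables $X^i_1,\dots,X^i_n$. Its set
$\I_i$ of $N=2n+1$ interventions consists of $do()$, which changes nothing, and
$do(X^i_j=x)$ for $j\in[n]$ and $x\in\{0,1\}$.

In each round the learner intervenes at state $0$ and observes its variables.
Their values determine the distribution of the next state $i\in[k]$. The
learner then intervenes at $i$ and observes its variables, whose values
determine the distribution of a reward in $\{0,1\}$. Every visit to a state
uses fresh randomness.

Let $P_{(a,i)}$ be the probability that $a\in\I_0$ leads to $i$. Write $P_a$
for row $a$ of this matrix and $p_+$ for its smallest positive entry.
Unreachable states play no role, so we take every state to be reachable. A row
has at most $1/p_+$ positive entries, and hence $k\le N/p_+$.

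Let $r_{(b,i)}$ be the expected reward of $b\in\I_i$, and put
$v_i=\max_b r_{(b,i)}$. A policy $\pi$ selects one intervention per state, and
its sub-optimality is
\[
\varepsilon(\pi)=\max_{a\in\I_0}P_av-\sum_{i\in[k]}P_{(\pi(0),i)}\,r_{(\pi(i),i)}.
\]
An algorithm that returns $\wh\pi$ after $T$ rounds has simple regret
$\Regret_T=\E[\varepsilon(\wh\pi)]$.

\paragraph{Causal parameters.} At a given state, let
$q_j=\min_x\prob\{X_j=x\}$, and sort these numbers as
$q_{(1)}\le\dots\le q_{(n)}\le 1/2$. The causal parameter is
$m=\max\{j:q_{(j)}<1/j\}$. Thus $1\le m\le n$, and
\begin{equation}\label{eq:m}
q_{(m)}<\frac1m,\qquad q_{(j)}\ge\frac1{m+1}\quad\text{for } m<j\le n.
\end{equation}
We write $m_i$ for the parameter of state $i$, and
$\overline m=\max_{i\in[k]}m_i$.

\paragraph{The parameter $\lambda$.} A frequency vector $f$ is a probability
distribution on $\I_0$. Define
\[
\Phi(f)=\max_{a\in\I_0}\sum_{i\in[k]}P_{(a,i)}\sqrt{\frac{m_i}{(P^\top f)_i}},
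\qquad \lambda=\min_f\Phi(f)^2,
\]
with $\Phi(f)=\infty$ if some $(P^\top f)_i$ vanishes. This is the parameter
$\lambda$ of \cite{MMSB}. Let $f^*$ be a minimizer. All logarithms are natural.

\section{Main Algorithm and its Analysis}

We first restate \CE\ (Algorithms 1--4 of \cite{MMSB}). It explores a state in
two passes.

In an \emph{observation pass}, it performs $do()$ at every visit. It computes
$\wh q_j$ and $\wh m$ as above, with empirical frequencies in place of
probabilities. For each of the $\wh m$ variables with the smallest $\wh q_j$,
the intervention that sets it to its less frequent value is called \emph{rare}.
In this pass, the \emph{sample} of $do(X_j=x)$ is the set of visits with
$X_j=x$, and the sample of $do()$ is the set of all visits.

In an \emph{intervention pass}, it cycles through the $\wh m$ rare
interventions. The sample of an intervention is now the set of visits at which
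it is performed.

The transition probabilities or the reward of an intervention are estimated by
averaging over its sample. The sample is taken from the second pass if the
intervention is rare, and from the first pass otherwise.

The whole algorithm runs in five blocks.\footnote{Blocks 1--2, 3 and 4--5 are
Algorithms 2, 3 and 4 of \cite{MMSB}. As in the analysis there (Appendix A.5),
the rare interventions of Block 5 are computed within the same subroutine, that
is, in Block 4. Numbers of rounds are rounded down. Ties and undefined
estimates are resolved arbitrarily.}
\begin{enumerate}
\item Run an observation pass at state $0$ for $T/6$ rounds.
\item Run an intervention pass at state $0$ for $T/6$ rounds. Form the estimate
$\wh P$, and let $\tilde f$ maximize $\min_i(\wh P^\top f)_i$.
\item Perform each $a\in\I_0$ for $(\tilde f_a+1/N)T/6$ rounds, running an
observation pass at each $i\in[k]$ to obtain $\wh m_i$. Let $\wh f$ minimize
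$\wh\Phi$, which is $\Phi$ with $\wh P,\wh m_i$ in place of $P,m_i$.
\item Perform each $a\in\I_0$ for $(\wh f_a+\tilde f_a+1/N)T/18$ rounds,
running a new observation pass at each $i\in[k]$.
\item Repeat the schedule of Block 4 at state $0$, running an intervention pass
at each $i\in[k]$. Form the estimates $\wh r_{(b,i)}$.
\end{enumerate}
Put $\wh v_i=\max_b\wh r_{(b,i)}$. The returned policy takes $\wh\pi(i)$ to
maximize $\wh r_{(b,i)}$ over $b$, and $\wh\pi(0)$ to maximize $\wh P_a\wh v$
over $a$.

\begin{thm}\label{thm:main}
If $T\ge 800\,N\overline m\log(NT)/p_+$, then \CE\ satisfies
\[
\Regret_T=O\left(\sqrt{\max\{\lambda,m_0\}\,\frac{\log(NT)}{T}}\right),
\]
where the implied constant is absolute.
\end{thm}

Since $p_+\le1$, this contains \eqref{eq:old}, which is Theorem 1 of
\cite{MMSB}.\footnote{This is true even with the explicit constants in Appendix
A.6 of \cite{MMSB}, which require $T\ge1620$ and
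$T\ge864N\overline m\log(2nT)/p_+$. For such $T$, the bound $N\le3n$ gives
$800\log(NT)\le864\log(2nT)$.}

\subsection{Proof of Theorem \ref{thm:main}}

Put $L=2\log(NT)$. The hypothesis becomes
\begin{equation}\label{eq:budget}
Tp_+/N\ge400\,\overline mL.
\end{equation}
It forces $T\ge2400$, so $L\ge10$. Every number that we round down is at least
$10$, and therefore loses at most a tenth of its value.

\begin{defn}\label{def:good}
An average $\wh\mu$ of $s\ge1$ terms in $[0,1]$ is \emph{accurate} for its
target $\mu\in[0,1]$ if
\[
\big|\sqrt{\wh\mu}-\sqrt\mu\big|\le\sqrt{L/s}.
\]
The \emph{good event} is that every nonempty average in the following list is
accurate.
\begin{enumerate}
\item[(i)] In each of Blocks 3--5, the fraction of rounds that reach a given
state $i$. Its target is the average of $P_{(a,i)}$ over the block's schedule.
\item[(ii)] In each observation pass, the frequency of each event $X^i_j=x$.
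Its target is $\prob\{X^i_j=x\}$.
\item[(iii)] The average outcomes over each sample in Blocks 1, 2, 4 and 5,
whether or not the algorithm uses that sample. For $b\in\I_i$ with $i\in[k]$,
we average the reward, with target $r_{(b,i)}$. For $a\in\I_0$, writing $J$ for
the next state, we average each indicator $\mathbf 1\{J=i\}$ and also $v_J$,
with targets $P_{(a,i)}$ and $P_av$.
\end{enumerate}
The \emph{bad event} is its complement.
\end{defn}

An accurate average satisfies
\begin{gather}
|\wh\mu-\mu|\le2\sqrt{L/s},\label{eq:add}\\
\mu/2\le\wh\mu\le2\mu\qquad\text{if } s\mu\ge12L.\label{eq:mult}
\end{gather}
For \eqref{eq:add}, multiply by $\sqrt{\wh\mu}+\sqrt\mu\le2$. For
\eqref{eq:mult}, divide by $\sqrt\mu$ and use $1/\sqrt{12}<1-1/\sqrt2$.

The next three lemmas are deterministic consequences of the good event. The
first concerns a single state, which may be the start state.

\begin{lem}\label{lem:state}
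Assume the good event. Consider a state with parameter $m$, and let $s\ge9mL$.
An observation pass with at least $s$ visits gives $m/8<\wh m<8m$. If the
ensuing intervention pass also has at least $s$ visits, then every intervention
is estimated from a sample of size at least $s/(9m)$.
\end{lem}

\begin{proof}
Let $\rho=1/(3\sqrt m)\ge\sqrt{L/s}$. Taking minima and sorting are
$1$-Lipschitz in the maximum norm, so accuracy gives
$|\sqrt{\wh q_{(j)}}-\sqrt{q_{(j)}}|\le\rho$ for all $j$. We claim that
\[
\frac1{\sqrt{\wh m+1}}<\frac1{\sqrt m}+\rho
\qquad\text{and}\qquad
\frac1{\sqrt{m+1}}<\frac1{\sqrt{\wh m}}+\rho.
\]
The first inequality is trivial if $\wh m\ge m$. Otherwise \eqref{eq:m},
applied to $\wh q$ and to $q$, gives
\[
\frac1{\sqrt{\wh m+1}}\le\sqrt{\wh q_{(m)}}\le\sqrt{q_{(m)}}+\rho<\frac1{\sqrt m}+\rho.
\]
Exchanging $q$ and $\wh q$ proves the second. Since $\wh m+1\le2\wh m$, the
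first inequality yields $\wh m>9m/32>m/8$. Since $m+1\le2m$ and
$1/\sqrt2-1/3>1/\sqrt8$, the second yields $\wh m<8m$.

Now consider the sample sizes. The more frequent value of a variable has
frequency at least $1/2$. Together with \eqref{eq:m}, this shows that an
intervention that is not rare has a sample of size at least
$s/(\wh m+1)\ge s/(8m)$. A rare intervention is performed at least
$\lfloor s/\wh m\rfloor\ge\lfloor s/(8m)\rfloor\ge s/(9m)$ times.
\end{proof}

Let $\eta\in\mathbb R^k$ be the vector of reward errors,
$\eta_i=\max_b|\wh r_{(b,i)}-r_{(b,i)}|$. We will bound the regret in terms of
\[
\delta=\max_{a\in\I_0}|\wh P_av-P_av|
\qquad\text{and}\qquad
\gamma=\max_{a\in\I_0}P_a\eta.
\]

\begin{lem}\label{lem:first}
Under the good event, $P/2\le\wh P\le2P$ entrywise, and
$\delta\le16\sqrt{m_0L/T}$.
\end{lem}

\begin{proof}
Both passes at state $0$ have at least $3T/20\ge9m_0L$ visits. By Lemma
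\ref{lem:state}, the bound $m_0\le N/2$ and \eqref{eq:budget}, each row
$\wh P_a$ is computed from a sample of size at least
\[
\frac{T}{60m_0}\ge\frac{T}{30N}\ge\frac{12L}{p_+}.
\]
So \eqref{eq:mult} applies to every positive entry of $P$. A transition of
probability zero is never observed, so the zero entries are estimated exactly.
Finally, $\wh P_av$ is the average of $v_J$ over the same sample, and
\eqref{eq:add} gives $\delta\le2\sqrt{60m_0L/T}$.
\end{proof}

\begin{lem}\label{lem:second}
Under the good event, $\gamma\le2560\sqrt{\lambda L/T}$.
\end{lem}

\begin{proof}
Fix $i\in[k]$. Each of Blocks 3--5 performs every $a\in\I_0$ at least $T/(20N)$
times. The sum of $P_{(a,i)}$ over the block's schedule is thus at least
$Tp_+/(20N)\ge20\overline mL$. In Blocks 4 and 5, this sum is also at least
$T(P^\top\wh f)_i/20$. By \eqref{eq:mult}, the number of visits to $i$ is at
least half the sum. In particular, it exceeds $9m_iL$, so Lemma \ref{lem:state}
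applies.

For Block 3, that lemma gives $m_i/8<\wh m_i<8m_i$. Together with Lemma
\ref{lem:first}, this shows that corresponding summands of $\Phi$ and $\wh\Phi$
differ by a factor of at most $2\cdot\sqrt8\cdot\sqrt2=8$. As $\wh f$ minimizes
$\wh\Phi$,
\[
\Phi(\wh f)\le8\,\wh\Phi(\wh f)\le8\,\wh\Phi(f^*)\le64\,\Phi(f^*)=64\sqrt\lambda.
\]

For Blocks 4 and 5, Lemma \ref{lem:state} shows that every reward at $i$ is
estimated from at least $T(P^\top\wh f)_i/(360m_i)$ visits. By \eqref{eq:add},
\[
\eta_i\le40\sqrt{\frac LT}\sqrt{\frac{m_i}{(P^\top\wh f)_i}}.
\]
Multiplying by $P_{(a,i)}$ and summing over $i$ gives
$\gamma\le40\sqrt{L/T}\,\Phi(\wh f)\le2560\sqrt{\lambda L/T}$.
\end{proof}

The one probabilistic step is a union bound, carried out in Appendix
\ref{app:bad}.

\begin{lem}\label{lem:bad}
The bad event has probability at most $1/T$.
\end{lem}

We can now complete the proof. Assume the good event. We have
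$|\wh v_i-v_i|\le\eta_i$ and $\wh P\le2P$, so for every $a\in\I_0$,
\[
|\wh P_a\wh v-P_av|\le\wh P_a\eta+|\wh P_av-P_av|\le2\gamma+\delta.
\]
Since $\wh\pi(0)$ maximizes $\wh P_a\wh v$, it follows that
$\max_aP_av-P_{\wh\pi(0)}v\le4\gamma+2\delta$. At the second stage,
$r_{(\wh\pi(i),i)}\ge\wh v_i-\eta_i\ge v_i-2\eta_i$, so the further loss is at
most $2P_{\wh\pi(0)}\eta\le2\gamma$. Hence
$\varepsilon(\wh\pi)\le6\gamma+2\delta$.

On the bad event we use $\varepsilon(\wh\pi)\le1$. Lemmas
\ref{lem:first}--\ref{lem:bad} then give
\[
\Regret_T\le15360\sqrt{\frac{\lambda L}{T}}+32\sqrt{\frac{m_0L}{T}}+\frac1T.
\]
The last term is at most $\sqrt{m_0L/T}$, and Theorem \ref{thm:main} follows.
\qed

\section{Conclusion and Future Work}

On the square-root scale, the visit counts, causal parameters, transition
probabilities and rewards in \CE\ are all controlled by one inequality. The
resulting proof uses $p_+$ only to ensure that every possible transition is
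seen often enough. It uses no property of $\tilde f$, so the linear program
that defines this vector can be replaced by any frequency vector. We have not
optimized the constants. It would be interesting to know whether some algorithm
attains the same regret bound with no condition on the budget.

\begin{thebibliography}{9}

\bibitem{AOM}
M.~G. Azar, I.~Osband and R.~Munos.
Minimax regret bounds for reinforcement learning.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1703.05449.

\bibitem{LLR}
F.~Lattimore, T.~Lattimore and M.~D. Reid.
Causal bandits: Learning good interventions via causal inference.
In \emph{Advances in Neural Information Processing Systems}, pages 1181--1189,
2016. arXiv:1606.03203.

\bibitem{MMSB}
R.~Madhavan, A.~Maiti, G.~Sinha and S.~Barman.
Intervention efficient algorithm for two-stage causal MDPs.
arXiv:2111.00886, 2021.

\bibitem{MMSB24}
R.~Madhavan, A.~Maiti, G.~Sinha and S.~Barman.
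Causal contextual bandits with adaptive context.
In \emph{Reinforcement Learning Conference}, 2024. arXiv:2405.18626.

\bibitem{Okamoto}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem{SEK}
M.~Shahverdikondori, J.~Etesami and N.~Kiyavash.
Active context selection improves simple regret in contextual bandits.
arXiv:2605.20040, 2026.

\end{thebibliography}

\appendix

\section{Bounding the Probability of the Bad Event}\label{app:bad}

We use a form of Okamoto's inequality \cite{Okamoto} in which the terms need
not be binary or identically distributed.

\begin{lem}\label{lem:sqrt}
Let $S$ be a sum of independent random variables with values in $[0,1]$, and
let $\sigma=\E S$. Then
$\prob\{|\sqrt S-\sqrt\sigma|>\sqrt L\}\le2e^{-L}$.
\end{lem}

\begin{proof}
We may assume $\sigma>0$. Given $x>0$, define $\theta$ by
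$e^\theta=\sqrt{x/\sigma}$. By convexity, each term $Y$ of the sum satisfies
$\E e^{\theta Y}\le1+(e^\theta-1)\E Y\le\exp((e^\theta-1)\E Y)$. Using
independence and $-\theta\le e^{-\theta}-1$, we get
\[
\E e^{\theta(S-x)}\le\exp\big(\sigma(e^\theta-1)+x(e^{-\theta}-1)\big)
=\exp\big(-(\sqrt x-\sqrt\sigma)^2\big).
\]
By Markov's inequality, this bounds $\prob\{S\ge x\}$ when $x>\sigma$, and
$\prob\{S\le x\}$ when $x<\sigma$. Take $\sqrt x=\sqrt\sigma\pm\sqrt L$. If
$\sigma\le L$, the lower deviation is impossible and only the plus sign is
needed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bad}]
Fix one average from Definition \ref{def:good}, and condition as follows.
\begin{itemize}
\item Condition on all blocks before the one containing the average. This fixes
the schedule at state $0$ and, for an intervention pass, the rare
interventions.
\item If the average is of type (ii) or (iii) at a state in $[k]$, condition
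also on the sequence of states reached in the block. This fixes the visits to
that state and the intervention performed at each. The randomness used at those
visits is unaffected.
\item If the average is of type (iii), over the sample of $do(X^i_j=x)$ in an
observation pass, condition also on the values of the single variable $X^i_j$
in that pass. The other variables are independent of it, so a visit with
$X^i_j=x$ has the same outcome distribution as a visit under $do(X^i_j=x)$.
\end{itemize}
We never condition on whether an observational sample is used. This is why
Definition \ref{def:good} includes the unused ones.

The average now runs over a fixed set of rounds. If that set is nonempty, the
terms are independent and the average has its target as its mean. By Lemma
\ref{lem:sqrt}, it is inaccurate with conditional probability at most
$2e^{-L}$. The same bound therefore holds unconditionally.

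There are $3k$ averages of type (i), at most $2n(2k+1)$ of type (ii), and at
most $2Nk+2N(k+1)$ of type (iii). This is at most $10Nk$ in all. Since
$k\le N/p_+\le T/20$ by \eqref{eq:budget}, the bad event has probability at
most
\[
20Nk\,e^{-L}=\frac{20k}{NT^2}\le\frac1T.\qedhere
\]
\end{proof}

\end{document}
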